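\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}

\title{Efficient Estimation of Context-Specific Causal Effects from a Single Nonstationary Time-Series: The Role of the Noise Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one unit is followed over $N$ time points, and that treatment and outcome at time $t$ depend on the past through a $d$-dimensional context $C_o(t)$. Van der Laan and Malenica gave an asymptotically normal estimator of the time average of context-specific causal effects, assuming an entropy bound, convergence of the nuisance estimators, and control of a second order remainder. We determine how much smoothness the problem requires. The answer depends on the number $\nu$ of dimensions in which the context is still random shortly before it is observed. Let the two nuisance functions have H\"older indices $\alpha_1$ and $\alpha_2$. We construct an estimator that is asymptotically linear with the efficient influence curve whenever $\alpha_1+\alpha_2>d/2$ and $\max(\alpha_1,\alpha_2)>(d-\nu)/2$. The contexts need not be stationary or mixing, and they may react to past outcomes. In particular, if half of the coordinates carry noise, the time-series needs no more smoothness than independent data, and both nuisance classes may fail to be Donsker. If either inequality is strictly reversed, root-$N$ estimation is impossible, and we find the minimax rate up to logarithmic factors.
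\end{abstract}

\section{Introduction}
\subsection{Motivation}

In an N-of-1 study, the record $O(t)=(A(t),Y(t),W(t))$ consists of a treatment, an outcome and further covariates. Its law given the past is assumed to depend only on a summary $C_o(t)\in[0,1]^d$. Van der Laan and Malenica \cite{vdlm} proposed to estimate the average, over the realized contexts, of a context-specific causal parameter. An attraction of this target is that the mechanism generating the contexts may change over time.

Their main result, Theorem 1 of \cite{vdlm}, states that a targeted maximum likelihood estimator (TMLE) is asymptotically normal under four conditions. These are a finite entropy integral (C1), convergence of the estimated influence curve (C2), a negligible or asymptotically linear remainder (C3), and convergence of the average conditional variance (C4). Suppose that the treatment mechanism and the outcome regression are unknown, with H\"older indices $\alpha_1$ and $\alpha_2$. Then C1 requires both indices to exceed $d/2$. The usual product-rate argument for C3, applied to rate-optimal nuisance estimators, requires $\alpha_1\alpha_2>d^2/4$.

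For independent data, $\alpha_1+\alpha_2>d/2$ is enough \cite{liu}. The methods that achieve this use undersmoothed fits whose errors average out over the covariates. In a time-series the next context can depend on those same errors, and the averaging may fail.

We show that the loss is governed by a \emph{noise dimension} $\nu$. Roughly, the law of $C_o(t)$ given a slightly earlier past should be spread over $\nu$ dimensions and should depend on that past through finitely many parameters. Condition A3 below makes this precise. Every time-series satisfies it with $\nu=0$. Our main result, Theorem \ref{thmain}, gives an efficient estimator whenever
\begin{equation}\label{threshold}
\alpha_1+\alpha_2>\frac d2\qquad\text{and}\qquad \max(\alpha_1,\alpha_2)>\frac{d-\nu}{2}.
\end{equation}
Conditions C1--C3 are not assumed, and C4 is used only to pass from the linear expansion to the normal limit. For a common index $\alpha$, the requirement $\alpha>d/2$ becomes $\alpha>\max\{d/4,(d-\nu)/2\}$. When $\nu\ge d/2$, the first inequality in (\ref{threshold}) implies the second, and we recover the threshold for independent data.

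Condition (\ref{threshold}) is equivalent to $\rho>1/2$, where
\begin{equation}\label{rho}
\rho=\frac{\alpha_1+\alpha_2}{\max\{d,\ d-\nu+2\min(\alpha_1,\alpha_2)\}}.
\end{equation}
For $\rho<1/2$ we prove that the minimax rate for the treatment-specific mean is $N^{-\rho}$, up to logarithmic factors. Our estimator is of one-step form. It applies to a class of parameters with bilinear influence curves, which includes the single time point causal effects of \cite{vdlm}.

\subsection{Brief review of relevant literature}

The closest work is \cite{vdlm}, together with its sequel \cite{mbv} on adaptive designs. Fitting the nuisance functions on past data removes entropy conditions \cite{lendle,kato,shi,leiner}, and so does cross-fitting over blocks under weak dependence \cite{cig,yu}. With an unknown treatment mechanism these approaches retain a rate condition on the nuisance errors. For a common H\"older index, such a condition again amounts to $\alpha>d/2$.

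For independent data, Robins et al.\ introduced higher order influence functions and the class of parameters used here \cite{robins08}, and showed that $\alpha_1+\alpha_2\ge d/2$ is necessary for the root-$N$ rate \cite{robins09}. Liu et al.\ \cite{liu} attain efficiency above this threshold when the covariate density is bounded above and below. Double cross-fitting gives related results \cite{newey,mcclean}. We know of no published result that reaches this threshold for nonstationary contexts that depend on past outcomes.

Our estimator uses balancing weights, as in \cite{hw}. Building such weights sequentially, so as to preserve a martingale, is the idea of Deshpande et al.\ \cite{desh} for linear models; see also \cite{vovk}. Our recursion is the Widrow--Hoff algorithm, whose energy inequality is classical \cite{clw,hsk}. That noise weakens an adaptive adversary is the theme of smoothed online learning \cite{hrs}. The new step here is Lemma \ref{lemsparse}, which applies Maurey's sampling argument \cite{pisier} to the adjoint of the balancing recursion. It writes the effect of all feedback as an average of martingales, each specified by the context laws at a small fraction of the time points.

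The lower bounds use random signs as in \cite{robins09}, the innovations representation from filtering, and moment matching \cite{wu}. Moment matching has been used for related problems in \cite{zeng,aronow}.

\subsection{Overview of the article}

Section \ref{sec2} formulates the estimation problem and defines the estimator. Section \ref{sec3} analyzes it and proves the main theorem. Section \ref{sec4} applies the theorem to a single time point intervention and proves the matching lower bound. Section \ref{sec5} discusses what remains open.

\section{General approach for efficient estimation of averages of context-specific parameters}\label{sec2}

\subsection{Statistical estimation problem}

\noindent{\bf Data:}
From each record $O(t)$, $t=1,\ldots,N$, we extract $S(t)\in[0,1]$ and $Z_1(t),Z_2(t)\in[-1,1]$. These variables and $C_o(t)\in[0,1]^d$ are adapted to a filtration $(\F_t)$. The leading example is $(S,Z_1,Z_2)=(A,1,AY)$.

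\head{Statistical model for time-series}
Fix $\alpha_1,\alpha_2>0$, $K\ge1$, and integers $0\le\nu\le d$ and $\ell\ge1$. A function lies in the H\"older ball $\mathcal H(\alpha,K)$ if its derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $K$, and those of that order are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $K$. The model $\mathcal M^N$ consists of the laws that satisfy the following conditions.

\begin{enumerate}
\item[A1.] There are functions $s\ge1/K$, $\theta_1$ and $\theta_2$ such that, given $\F_{t-1}$ and $C_o(t)=c$, the mean of $S(t)$ is $s(c)$ and the mean of $Z_i(t)$ is $s(c)\theta_i(c)$.
\item[A2.] $\theta_i\in\mathcal H(\alpha_i,K)$ for $i=1,2$, and $|s(c)-s(c')|\le K\|c-c'\|^{1/K}$.
\item[A3.] For each $t$, the law of $C_o(t)$ given $\F_{t-\ell}$ lies almost surely in a nonrandom set $\Pi_t$ such that:
\begin{enumerate}
\item[(a)] each $\pi\in\Pi_t$ gives mass at most $Kh^\nu$ to every cube of side $h$;
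\item[(b)] for $0<\epsilon<1$, the set $\Pi_t$ is covered by $(K/\epsilon)^K$ balls of radius $\epsilon$ in the Wasserstein-1 distance.
\end{enumerate}
\end{enumerate}

The sets $\Pi_t$ are unknown and may vary arbitrarily with $t$. No density is assumed to be smooth or bounded below. If $\F_t$ is generated by $O(1),\ldots,O(t)$, then $C_o(t)$ is $\F_{t-1}$-measurable. In that case A3 holds automatically for $K$ large enough, with $\nu=0$, $\ell=1$ and $\Pi_t$ the set of point masses. Section \ref{sec41} shows how positive values of $\nu$ arise.

\head{Target parameter}
Write $\theta_0=(s,\theta_1,\theta_2)$ and define
\[
\Psi_c(\theta_0)=s(c)\theta_1(c)\theta_2(c),\qquad \bar\Psi(\theta_0)=\frac1N\sum_{t=1}^N\Psi_{C_o(t)}(\theta_0).
\]
We abbreviate $C_o(t)$ to $C_t$ and put $\varepsilon_i(t)=Z_i(t)-S(t)\theta_i(C_t)$. The parameter $\Psi_c$ equals $EZ_1\,EZ_2/ES$ under the context-specific law. By the delta method, its nonparametric canonical gradient at time $t$ is
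\[
D^*_t=\theta_1(C_t)\varepsilon_2(t)+\theta_2(C_t)Z_1(t)-\Psi_{C_t}(\theta_0).
\]
As in \cite{vdlm}, we call an estimator efficient if its error is $N^{-1}\sum_tD_t^*+o_P(N^{-1/2})$.

\subsection{Defining the estimator}\label{sec22}

The problem is symmetric in the indices $1$ and $2$, so in Sections \ref{sec22} and \ref{sec3} we assume $\alpha_1\le\alpha_2$. We also assume $\ell=1$. For $\ell>1$, each of the $\ell$ subsequences $t,t+\ell,t+2\ell,\ldots$ satisfies A1--A3 with lag one. We then compute the estimator on each subsequence and average, with weights proportional to their lengths. The error bounds below pass to this average.

Let $\Lambda=\lceil\log_2N\rceil$, and let $\clip_a$ denote truncation to $[-a,a]$. The tuning parameters are a finest level $J$, a coarse level $j_*$, and gains $\gamma,\gamma'\in(0,1]$. Their values are given in the proof of Theorem \ref{thmain}.

\head{Features}
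For $0\le j\le J$ put $h_j=2^{-j}$. For each vertex $z\in h_j\mathbb Z^d\cap[0,1]^d$, let
\[
\chi_{j,z}(c)=\prod_{i=1}^d(1-|c_i-z_i|/h_j)_+ .
\]
At each level these functions sum to one on $[0,1]^d$. The feature vector $\Phi(c)$ has coordinates
\begin{equation}\label{features}
\sqrt{\gamma_j}\,\chi_{j,z}(c)\Big(\frac{c-z}{h_j}\Big)^{a},\qquad \gamma_j=\gamma\min(1,\gamma'h_j^{-\nu}),
\end{equation}
where $a$ ranges over the $p$ multi-indices with $|a|<\alpha_2$.

\head{Initial estimator}
If $\rho\le1/2$, set $b=0$. Otherwise we fit $\theta_2$ coarsely, on the whole sample. Put $h_*=h_{j_*}$ and $\delta_*=h_*^{\alpha_2}$. For a vertex $z$ of level $j_*$, let $\mathcal G_z$ be the finite set of polynomials in $(c-z)/h_*$ of degree less than $\alpha_2$ with coefficients in $N^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$. For $P$ in the difference set $\mathcal G_z-\mathcal G_z$, define the set of times
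\[
I_z(P)=\{t:\ \chi_{j_*,z}(C_t)>0,\ P(C_t)>\Lambda^2\delta_*\}.
\]
Call this set \emph{large} if it has at least $\delta_*^{-3}$ elements. Choose $b_z\in\mathcal G_z$ such that
\begin{equation}\label{test}
\Big|\sum_{t\in I_z(P)}\{Z_2(t)-S(t)b_z(C_t)\}\Big|\le\Lambda\delta_*|I_z(P)|\quad\text{for every large }I_z(P),
\end{equation}
and take $b_z=0$ if there is no such element. The initial estimator is $b=\sum_z\chi_{j_*,z}b_z$.

The contexts may leave some coefficients of $b_z$ undetermined, so we add features for these directions. Let $\mathcal P_z$ consist of those $P\in\mathcal G_z-\mathcal G_z$ for which neither $I_z(P)$ nor $I_z(-P)$ is large. It contains each monomial divided by $N$. Choose $P_{z,1},\ldots,P_{z,p}\in\mathcal P_z$ whose coefficient matrix has the largest absolute determinant, that is, a barycentric spanner \cite{ak}. Append to $\Phi$ the coordinates
\begin{equation}\label{extra}
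\sqrt{\gamma_{j_*}}\,\chi_{j_*,z}(c)\,\clip_1\{P_{z,i}(c)/(\Lambda^2\delta_*)\}.
\end{equation}
Ties are broken by a fixed ordering.

\head{Balancing step}
Starting from $\omega_1=0$, make one pass through the series:
\begin{equation}\label{lms}
w_t(c)=\ip{\omega_t}{\Phi(c)},\qquad r_t=Z_1(t)-S(t)w_t(C_t),\qquad \omega_{t+1}=\omega_t+r_t\Phi(C_t).
\end{equation}
The estimator is
\[
\psi_N=\frac1N\sum_{t=1}^N\{w_t(C_t)Z_2(t)+b(C_t)r_t\}.
\]
With $e_t=w_t(C_t)-\theta_1(C_t)$, substituting $Z_2=\varepsilon_2+S\theta_2$ gives the exact expansion
\begin{equation}\label{expansion}
N\{\psi_N-\bar\Psi(\theta_0)\}=\sum_tD_t^*+\sum_te_t\varepsilon_2(t)-\sum_tr_t(\theta_2-b)(C_t).
\end{equation}

\section{Analysis of the estimator}\label{sec3}

The difficulty lies in the last sum of (\ref{expansion}). We first bound it for nonrandom features and a nonrandom function $f$ in place of $\theta_2-b$. The failure probability will be small enough for a union bound over all values of the initial estimator. Throughout, $N$ is large, and the constants in $\lesssim$ and $O(\cdot)$ depend only on the constants of the model.

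\subsection{The balancing step with fixed features}

Write $\Phi_t=\Phi(C_t)$ and $E_t=E(\cdot\mid\F_{t-1})$, and let $\pi_t$ be the law of $C_t$ given $\F_{t-1}$. For a law $\pi$, define an operator on $L^2(s\,d\pi)$ by $B(\pi)g=\int sg\Phi\,d\pi$. Its adjoint sends a vector $u$ to the function $\ip u\Phi$. Put $\Sigma(\pi)=B(\pi)B(\pi)^*$. For $\pi=\pi_t$ we write $B_t$, $\Sigma_t$ and $G_t=I-\Sigma_t$, and we denote the inner product and norm of $L^2(s\,d\pi_t)$ by $\ip\cdot\cdot_t$ and $\|\cdot\|_t$.

In this subsection $\Phi$ and $f$ are nonrandom, and the following conditions hold.
\begin{enumerate}
\item[F1.] The dimension and Lipschitz constant of $\Phi$ are $N^{O(1)}$. Moreover $\|\Phi\|^2\le\kappa$, and $\|\Sigma(\pi)\|\le\Gamma$ for all $\pi\in\bigcup_t\Pi_t$, where $N^{-2}\le\Gamma\le\kappa$.
\item[F2.] $\theta_1=\ip{\vartheta_1}\Phi+a_1$ and $f=\ip{\vartheta_2}\Phi+a_2$, with $\|a_i\|_\infty\le1$ and
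\[
R_i^2:=\|\vartheta_i\|^2+N\|a_i\|_\infty^2\le N^{O(1)}.
\]
The function $a_2$ is H\"older continuous with a fixed exponent and constant $N^{O(1)}$.
\item[F3.] The number $x$ satisfies $\Lambda^2\le x\le N$ and $\kappa(x+\Lambda^3)\to0$.
\end{enumerate}
We call an event \emph{likely} if it fails with probability at most $N^{O(1)}e^{-x}$. Since $I-S(t)\Phi_t\Phi_t^\top$ is a contraction, (\ref{lms}) gives $\|\omega_t\|\le N$. Hence all random variables below are bounded by $N^{O(1)}$.

We use three elementary inequalities. First, let $\xi_t$ be martingale differences bounded by $N^{O(1)}$, and let $V$ be the sum of their squares and their conditional variances. For $y\ge1$, with probability at least $1-O(\Lambda)e^{-y}$,
\begin{equation}\label{M1}
\max_{\tau\le N}\Big|\sum_{t\le\tau}\xi_t\Big|\lesssim\sqrt{y(1+V)}.
\end{equation}
Indeed, $e^{u-u^2/2}\le1+u+u^2/2$ shows that $\exp(\lambda\sum\xi_t-\lambda^2V/2)$, formed from partial sums, is a supermartingale \cite{bt}. Apply the maximal inequality with $\lambda=\pm(y2^{-i})^{1/2}$, $0\le i\le O(\Lambda)$.

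Second, for adapted $0\le\xi_t\le N^{O(1)}$, it is likely that
\begin{equation}\label{M2}
\sum_t\xi_t\le2\sum_tE_t\xi_t+2x(1+\max_t\xi_t).
\end{equation}
This follows in the same way from $e^u\le1+2u$ on $[0,1]$, applied to $\min(2^{-i}\xi_t,1)$.

Third, for every vector $u$ and function $g$,
\begin{equation}\label{energy}
\|G_tu+B_tg\|^2+\|B_t^*u\|_t^2\le\|u\|^2+\|g\|_t^2.
\end{equation}
To see this, expand $\|u-B_t(B_t^*u-g)\|^2$ and use $\|B_t\|\le1$.

Inequality (\ref{energy}) controls functions under the predictive laws $\pi_t$. The first lemma gives control at the observed contexts.

\begin{lemma}[Control at the observed contexts]\label{lemgram}
It is likely that, for all $\tau\le N+1$ and all vectors $u$,
\[
\sum_{t<\tau}\ip{\Phi_t}{G_{t+1}\cdots G_{\tau-1}u}^2\le3K\|u\|^2.
\]
\end{lemma}

\begin{proof}
The left side is $u^\top H_\tau u$, where $H_1=0$ and $H_{t+1}=G_tH_tG_t+\Phi_t\Phi_t^\top$. Let $\Xi_t=(H_t-2KI)/\kappa$ and $X_t=\Phi_t\Phi_t^\top/\kappa$. Since $G_t^2\preceq I-\Sigma_t$,
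\[
\Xi_{t+1}\preceq G_t\Xi_tG_t-2K\Sigma_t/\kappa+X_t.
\]
Lieb's theorem gives $E\tr e^{M+X}\le\tr\exp(M+\log Ee^X)$ for a fixed symmetric $M$ and a random symmetric $X$ \cite[Corollary 3.3]{tropp}. As $0\preceq X_t\preceq I$, we have $\log E_te^{X_t}\preceq2E_tX_t\preceq2K\Sigma_t/\kappa$. Therefore $E_t\tr e^{\Xi_{t+1}}\le\tr e^{G_t\Xi_tG_t}$.

Let $\Xi_+$ be the positive part of $\Xi_t$. Then $G_t\Xi_tG_t\preceq G_t\Xi_+G_t$, and the latter matrix has the same eigenvalues as $\Xi_+^{1/2}G_t^2\Xi_+^{1/2}\preceq\Xi_+$. Thus $\tr e^{G_t\Xi_tG_t}\le\tr e^{\Xi_t}+\dim\Phi$, and by induction $E\tr e^{\Xi_t}\le t\dim\Phi$. By Markov's inequality, it is likely that $\max_t\|H_t\|\le2K+\kappa x\le3K$.
\end{proof}

We now separate the drift of (\ref{lms}) from its noise. Let $o_t=w_t-\clip_{K+1}(w_t)$ be the overshoot of the weight function. Let $m_t$ and $m_t'$ be the vectors
\[
\{Z_1(t)-S(t)\clip_{K+1}(w_t(C_t))\}\Phi_t\qquad\text{and}\qquad -S(t)o_t(C_t)\Phi_t,
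\]
each centered by its conditional mean $E_t$. By A1, $\omega_{t+1}=G_t\omega_t+B_t\theta_1+m_t+m_t'$. Hence $\omega_t=\bar\omega_t+\zeta_t+\zeta_t'$, where all three sequences start at zero and
\begin{equation}\label{split}
\bar\omega_{t+1}=G_t\bar\omega_t+B_t\theta_1,\qquad \zeta_{t+1}=G_t\zeta_t+m_t,\qquad \zeta'_{t+1}=G_t\zeta'_t+m'_t.
\end{equation}

A linear functional of $\zeta$ is not a martingale sum, because the coefficient of $m_t$ involves later matrices $G_{t'}$, which may react to $m_t$. The next lemma bounds the cost of this feedback. It involves $\Gamma$, which can be far smaller than $\kappa$ when $\nu>0$. Define
\[
\mathcal D_t=\{\lambda\Phi(c),\ \lambda\vartheta_2,\ \lambda B(\pi)a_2:\ |\lambda|\le N^2,\ c\in[0,1]^d,\ \pi\in\Pi_t\},\qquad \mathcal D_{N+1}=\mathcal D_N.
\]

\begin{lemma}[Sparsification of the feedback]\label{lemsparse}
On a likely event the following holds. Choose $\tau\le N+1$, $v\in\mathcal D_\tau$ and functions $g_t$, $t<\tau$, all of which may depend on the whole sample. With the sample held fixed, let $\tilde b_t\in\mathcal D_t$ be independent auxiliary random vectors with $\tilde E\tilde b_t=B_tg_t$. Put
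\[
R^2=\|v\|^2+\sum_{t<\tau}\big(\|g_t\|_t^2+\tilde E\|\tilde b_t\|^2\big),\qquad \bar n=\sum_{t<\tau}\tilde P(\tilde b_t\ne0).
\]
Then
\[
\Big|\ip{\zeta_\tau}v+\sum_{t<\tau}\ip{\zeta_t}{B_tg_t}\Big|\lesssim\Lambda^{3/2}(x+N\Gamma+\bar n)^{1/2}(R+1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a union bound over sparse recursions.} A \emph{scheme} consists of a time $\tau$, a vector $v\in\mathcal D_\tau$, and pairs $(\tilde G_t,\tilde b_t)$ for $t<\tau$. Here $\tilde b_t\in\mathcal D_t$, and $\tilde G_t$ is either $I$ or $I-\Sigma(\pi)/(2\Gamma)$ for some $\pi\in\Pi_t$. The size $n$ of the scheme is the number of pairs different from $(I,0)$. A scheme defines vectors $\tilde u_\tau=v$ and $\tilde u_t=\tilde G_t\tilde u_{t+1}+\tilde b_t$. Put
\[
M(\tilde u)=\sum_{t<\tau}\ip{m_t}{\tilde u_{t+1}},\qquad V(\tilde u)=\sum_{t<\tau}\big\{\ip{\Phi_t}{\tilde u_{t+1}}^2+\|B_t^*\tilde u_{t+1}\|_t^2\big\}.
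\]
For a fixed scheme, $M(\tilde u)$ is a martingale sum, and the quantity $V$ in (\ref{M1}) is $O(V(\tilde u))$.

By A2, F1 and F2, the maps $\pi\mapsto\Sigma(\pi)$ and $\pi\mapsto B(\pi)a_2$ are H\"older continuous in the Wasserstein distance, with constant $N^{O(1)}$. By A3(b), each entry of a scheme can therefore be rounded to one of $N^{O(1)}$ admissible values, with error below any prescribed power of $1/N$. The $\tilde G_t$ are contractions, so a fine enough rounding changes $M(\tilde u)$ and $V(\tilde u)^{1/2}$ by at most one. The schemes of size $n$ have at most $N^{O(n+1)}$ rounded versions. Apply (\ref{M1}) to each of them, with $y$ equal to $x$ plus a large multiple of $(n+1)\Lambda$. It is then likely that, for all schemes at once,
\begin{equation}\label{allschemes}
|M(\tilde u)|\lesssim\{\Lambda(x+n)\}^{1/2}\{1+V(\tilde u)\}^{1/2}.
\end{equation}
Fix a sample for which this and the conclusion of Lemma \ref{lemgram} hold.

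\emph{Step 2: a random scheme with the right mean.} Define $u_\tau=v$ and $u_t=G_tu_{t+1}+B_tg_t$. By (\ref{split}),
\[
\ip{\zeta_{t+1}}{u_{t+1}}-\ip{\zeta_t}{u_t}=\ip{m_t}{u_{t+1}}-\ip{\zeta_t}{B_tg_t}.
\]
Summing over $t$ shows that the quantity to be bounded is $|M(u)|$. Independently over $t$ and of the $\tilde b_t$, let $\tilde G_t=I-\Sigma_t/(2\Gamma)$ with probability $2\Gamma$, and $\tilde G_t=I$ otherwise. Then $\tilde E\tilde G_t=G_t$, so $\tilde E\tilde u_t=u_t$ by independence. As $M$ is linear, $M(u)=\tilde EM(\tilde u)$. Also $\tilde En\le2N\Gamma+\bar n$. By (\ref{allschemes}) and the Cauchy--Schwarz inequality, it remains to show that $\tilde EV(\tilde u)\lesssim\Lambda^2R^2$.

\emph{Step 3: the variation of the random scheme.} Write
\[
\tilde u_t=G_t\tilde u_{t+1}+B_tg_t+q_t,\qquad q_t=(\tilde G_t-G_t)\tilde u_{t+1}+\tilde b_t-B_tg_t.
\]
Under $\tilde P$ the $q_t$ are martingale differences in reversed time. Since $\|\Sigma_tu\|^2\le\Gamma\|B_t^*u\|_t^2$,
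\[
\tilde E\|q_t\|^2\le\tfrac12\tilde E\|B_t^*\tilde u_{t+1}\|_t^2+\tilde E\|\tilde b_t\|^2.
\]
Combining this with (\ref{energy}) and summing over $t$ gives
\[
\sum_t\tilde E\|B_t^*\tilde u_{t+1}\|_t^2\le2R^2,\qquad \sum_t\tilde E\|q_t\|^2\le2R^2.
\]
This bounds the second part of $V(\tilde u)$.

For the first part, the sequence $(\ip{\Phi_t}{\tilde u_{t+1}})_{t<\tau}$ is a linear function of the inputs $v$, $(q_{t'})$ and $(B_{t'}g_{t'})$. By Lemma \ref{lemgram} and orthogonality of the $q_{t'}$, the first two kinds of input contribute an expected squared Euclidean norm of at most $3K(\|v\|^2+2R^2)$.

An input $B_{t'}g_{t'}$ affects only the outputs with $t<t'$. For each such pair there is exactly one dyadic interval of integers with $t$ in its left half and $t'$ in its right half. Fix a dyadic interval. By (\ref{energy}), the inputs in its right half produce, at the first time of that half, a vector whose squared norm is at most the sum of their $\|g_{t'}\|_{t'}^2$. By Lemma \ref{lemgram}, the resulting outputs in the left half have squared norm at most $3K$ times that sum. Intervals of the same length are disjoint, and there are $O(\Lambda)$ lengths. The triangle inequality therefore bounds the norm of the third contribution by $O(\Lambda R)$.
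\end{proof}

\begin{lemma}[Balance]\label{lembalance}
Let $\Delta=\Lambda^{3/2}(x+N\Gamma)^{1/2}$. It is likely that
\begin{gather*}
\Big|\sum_tr_tf(C_t)\Big|\lesssim(R_1+\Delta)(R_2+1),\\
\sum_te_t^2\lesssim xN\kappa+(R_1+\Delta)^2,\qquad \Big|\sum_te_t\varepsilon_2(t)\Big|^2\lesssim x\Big(1+\sum_te_t^2\Big).
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: energy bounds.} For a sequence of vectors $u$, let
\[
\mathcal E(u)^2=\max_t\|u_t\|^2+\sum_t\|B_t^*u_t\|_t^2.
\]
Since $\bar\omega_{t+1}-\vartheta_1=G_t(\bar\omega_t-\vartheta_1)+B_ta_1$, inequality (\ref{energy}) gives $\mathcal E(\bar\omega-\vartheta_1)\lesssim R_1$. It also gives
\[
\|\zeta_{t+1}\|^2+\|B_t^*\zeta_t\|_t^2\le\|\zeta_t\|^2+2\ip{G_t\zeta_t}{m_t}+\|m_t\|^2.
\]
Sum over $t$ and apply (\ref{M1}) to the cross terms. With $V=\sum_t(\|m_t\|^2+E_t\|m_t\|^2)$, we obtain $\mathcal E(\zeta)^2\lesssim\{x(1+\mathcal E(\zeta)^2V)\}^{1/2}+V$, and hence $\mathcal E(\zeta)^2\lesssim x(1+V)$. The same argument applies to $\zeta'$. Thus
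\begin{equation}\label{energies}
\mathcal E(\zeta)^2\lesssim x(1+N\kappa),\qquad \mathcal E(\zeta')^2\lesssim x+x\kappa(\Omega^2+\hat\Omega^2),
\end{equation}
where $\Omega^2=\sum_t\int s(o_t^2+|o_t|)\,d\pi_t$ and $\hat\Omega^2=\sum_to_t(C_t)^2$.

Put $U=R_1+\Delta+\mathcal E(\zeta')$. Then
\begin{equation}\label{ydef}
w_t-\theta_1=B_t^*\zeta_t+y_t,\qquad y_t=B_t^*(\bar\omega_t-\vartheta_1+\zeta_t')-a_1,\qquad \sum_t\|y_t\|_t^2\lesssim U^2.
\end{equation}

\emph{Step 2: the overshoot.} As $|\theta_1|\le K$, we have $o_t(w_t-\theta_1)\ge o_t^2+|o_t|$ pointwise. Hence
\[
\Omega^2\le\sum_t\ip{o_t}{y_t}_t+\sum_t\ip{\zeta_t}{B_to_t}.
\]
We apply Lemma \ref{lemsparse} with $\tau=N+1$, $v=0$ and $g_t=o_t$. Let $\mu_t=\int s|o_t|\,d\pi_t$ and $\lambda_t=\max(\mu_t,1/\kappa)$. With probability $\mu_t/\lambda_t$, draw $c$ from $s|o_t|\,d\pi_t/\mu_t$ and set $\tilde b_t=\lambda_t\operatorname{sign}(o_t(c))\Phi(c)$. Otherwise set $\tilde b_t=0$. Then $\tilde E\tilde b_t=B_to_t$ and $\tilde E\|\tilde b_t\|^2\le\kappa\mu_t\lambda_t\le\mu_t+\|o_t\|_t^2$. So $R^2\le2\Omega^2$ and $\bar n\le\kappa\Omega^2$, and we find
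\[
\Omega^2\lesssim\Omega U+(\Delta+\Lambda^{3/2}\kappa^{1/2}\Omega)(\Omega+1).
\]
Since $\kappa\Lambda^3\to0$, this gives $\Omega\lesssim U$.

Next, Lemma \ref{lemsparse} with $v=\kappa^{-1/2}\Phi(c)$ and $g_t=0$, $\tilde b_t=0$ gives $|\ip{\zeta_\tau}{\Phi(c)}|\lesssim\kappa^{1/2}\Delta$ for all $\tau$ and $c$. Because $|\ip{\vartheta_1}\Phi|\le K+1$, it follows that
\[
|o_t|\le|\ip{\omega_t-\vartheta_1}\Phi|\lesssim\kappa^{1/2}U.
\]
By (\ref{M2}), $\hat\Omega^2\lesssim\Omega^2+x+x\kappa U^2\lesssim U^2$. Now (\ref{energies}) gives $\mathcal E(\zeta')^2\lesssim x+x\kappa U^2$. As $x\kappa\to0$ and $x\le\Delta^2$, we conclude that
\begin{equation}\label{Ubound}
\Omega+\hat\Omega+U\lesssim R_1+\Delta.
\end{equation}

\emph{Step 3: the first claim.} By (\ref{lms}), $\sum_tr_t\Phi_t=\omega_{N+1}$. Also $E_t\{r_ta_2(C_t)\}=-\ip{w_t-\theta_1}{a_2}_t$. Using (\ref{ydef}),
\begin{align*}
\sum_tr_tf(C_t)={}&\Big[\ip{\bar\omega_{N+1}+\zeta'_{N+1}}{\vartheta_2}-\sum_t\ip{y_t}{a_2}_t\Big]+\Big[\ip{\zeta_{N+1}}{\vartheta_2}-\sum_t\ip{\zeta_t}{B_ta_2}\Big]\\
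&+\sum_t\big[r_ta_2(C_t)-E_t\{r_ta_2(C_t)\}\big].
\end{align*}
The first bracket is $O(UR_2)$ by the Cauchy--Schwarz inequality. For the second, use Lemma \ref{lemsparse} with $\tilde b_t=-B_ta_2/\Gamma$ with probability $\Gamma$, and $\tilde b_t=0$ otherwise. Then $\tilde E\|\tilde b_t\|^2\le\|a_2\|_t^2$ and $\bar n\le N\Gamma$, so this bracket is $O(\Delta(R_2+1))$. By (\ref{M1}), the last sum is at most a constant times
\[
\big[x\{1+\|a_2\|_\infty^2(N+\Omega^2+\hat\Omega^2)\}\big]^{1/2}\lesssim U(R_2+1),
\]
where we used $x\le N$. With (\ref{Ubound}), this proves the first claim.

\emph{Step 4: the other claims.} We have $e_t^2\le2\{\clip_{K+1}(w_t)-\theta_1\}^2(C_t)+2o_t(C_t)^2$. The first term is bounded and has conditional mean $O(\|w_t-\theta_1\|_t^2)$. The second claim therefore follows from (\ref{M2}) and (\ref{energies})--(\ref{Ubound}). The third is (\ref{M1}), applied in the filtration in which $C_t$ is revealed before $\varepsilon_2(t)$.
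\end{proof}

\subsection{Approximation and the initial estimator}

We return to the features (\ref{features}) and (\ref{extra}). Write $h=h_J$ and $d_0=d-\nu$. We will always have $h^{-d}\le N$. When the initial estimator is used, $h_*\ge h$ will be of the order of a fixed negative power of $N$, with $\delta_*\ge1/N$.

Let $\Phi^{(j)}$ collect the coordinates of level $j$. Then $\|\Phi^{(j)}\|^2\lesssim\gamma_j$. By Jensen's inequality with weights $\chi_{j,z}$, and by A3(a),
\[
\int\ip u{\Phi^{(j)}}^2d\pi\lesssim\gamma_jh_j^\nu\|u\|^2\le\gamma\gamma'\|u\|^2.
\]
This is the only use of the noise dimension in the upper bound. Adding the $O(\Lambda)$ levels by the Cauchy--Schwarz inequality, we can take in F1
\begin{equation}\label{kG}
\kappa\asymp\Lambda\gamma,\qquad \Gamma=\kappa\gamma'.
\end{equation}

\begin{lemma}[Approximation]\label{lemapprox}
The function $\theta_1$ has a decomposition as in F2 with
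\begin{equation}\label{R1}
R_1^2\lesssim Nh^{2\alpha_1}+\gamma^{-1}\sum_{j=0}^J\big(h_j^{2\alpha_1-d}+h_j^{2\alpha_1-d_0}/\gamma'\big),
\end{equation}
and so does $\theta_2$, with $\alpha_2$ in place of $\alpha_1$.

Suppose that the initial estimator is used. With probability tending to one there is a function $f$, determined by $\theta_2$ and the polynomials $(b_z,P_{z,i})$, with the following properties. It satisfies $\|f\|_\infty\lesssim\Lambda^2\delta_*$. It agrees with $\theta_2-b$ at $C_t$ for all but $O(h_*^{-d}\delta_*^{-3})$ times $t$. It has a decomposition as in F2 with
\begin{equation}\label{R2}
R_2^2\lesssim Nh^{2\alpha_2}+\Lambda^4\gamma^{-1}\sum_{j=j_*}^J\big(h_j^{2\alpha_2-d}+h_j^{2\alpha_2-d_0}/\gamma'\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta\in\mathcal H(\alpha,K)$ with $\alpha\le\alpha_2$, and let $T_{j,z}$ be its Taylor polynomial at $z$. The function $\theta^{(j)}=\sum_z\chi_{j,z}T_{j,z}$ is within $O(h_j^\alpha)$ of $\theta$. The identity $\chi_{j-1,z'}=\sum_z\chi_{j-1,z'}(z)\chi_{j,z}$ gives
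\[
\theta^{(j)}-\theta^{(j-1)}=\sum_z\chi_{j,z}\sum_{z'}\chi_{j-1,z'}(z)(T_{j,z}-T_{j-1,z'}).
\]
The inner polynomial is $O(h_j^\alpha)$ on a cube of side $h_j$ with corner $z$. By equivalence of norms, its coefficients in $(c-z)/h_j$ are $O(h_j^\alpha)$. Thus $\theta^{(j)}-\theta^{(j-1)}$ is represented by features of level $j$ with squared coefficient norm $O(h_j^{2\alpha-d}/\gamma_j)$. The same bound holds for $\theta^{(0)}$ at level zero. Since $1/\gamma_j\le\gamma^{-1}(1+h_j^\nu/\gamma')$, telescoping proves (\ref{R1}).

Now take $\theta=\theta_2$, and round each $T_{j_*,z}$ to an element $T_z\in\mathcal G_z$. As $\delta_*\ge1/N$, the preceding bounds remain valid. Apply (\ref{M1}) with $y=\Lambda^2$ to each of the $N^{O(1)}$ pairs $(z,P)$, revealing $C_t$ first. With probability tending to one, every large set $I=I_z(P)$ satisfies
\[
\Big|\sum_{t\in I}\varepsilon_2(t)\Big|\le\delta_*|I|,\qquad \sum_{t\in I}S(t)\ge\frac{|I|}{2K}.
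\]
On this event $T_z$ satisfies (\ref{test}), and hence so does $b_z$. Let $P=\pm(T_z-b_z)$. If $I=I_z(P)$ were large, then
\[
\Lambda^2\delta_*|I|/(2K)\le\sum_{t\in I}S(t)P(C_t)\le2\Lambda\delta_*|I|,
\]
which is impossible for large $N$. So $T_z-b_z\in\mathcal P_z$. By Cramer's rule and maximality of the determinant, $T_z-b_z=\sum_iu_{z,i}P_{z,i}$ with $|u_{z,i}|\le1$. Define
\[
f=\Big(\theta_2-\sum_z\chi_{j_*,z}T_z\Big)+\Lambda^2\delta_*\sum_{z,i}u_{z,i}\,\chi_{j_*,z}\clip_1\{P_{z,i}/(\Lambda^2\delta_*)\}.
\]
Then $\|f\|_\infty\lesssim\Lambda^2\delta_*$. We have $f(C_t)=(\theta_2-b)(C_t)$ unless $t$ lies in one of the $O(h_*^{-d})$ sets $I_z(\pm P_{z,i})$, none of which is large. The first term of $f$ telescopes over the levels above $j_*$, with remainder $a_2=\theta_2-\theta_2^{(J)}$. The second is represented by the features (\ref{extra}), with squared coefficient norm $O(\Lambda^4h_*^{2\alpha_2-d}/\gamma_{j_*})$. This proves (\ref{R2}).
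\end{proof}

\subsection{Asymptotic normality and rate of convergence}

For the normal limit we use condition C4 of \cite{vdlm}, evaluated at the true nuisance functions.
\begin{enumerate}
\item[A4.] $N^{-1}\sum_tE\{(D_t^*)^2\mid\F_{t-1},C_t\}$ converges in probability to a constant $\sigma_0^2$.
\end{enumerate}

\begin{theorem}[Efficiency and rate of the estimator]\label{thmain}
Assume A1--A3, and let $\rho$ be given by (\ref{rho}). There is a choice of tuning parameters, depending only on $(N,d,\nu,\ell,\alpha_1,\alpha_2)$, for which the following holds.
\begin{enumerate}
\item[(a)] If $\rho>1/2$, that is, if (\ref{threshold}) holds, then for some $\eta>0$,
\[
\sup_{P\in\mathcal M^N}P\Big(\Big|\psi_N-\bar\Psi(\theta_0)-\frac1N\sum_{t=1}^ND_t^*\Big|>N^{-1/2-\eta}\Big)\to0.
\]
If A4 also holds, then $\sqrt N\{\psi_N-\bar\Psi(\theta_0)\}\Rightarrow N(0,\sigma_0^2)$.
\item[(b)] If $\rho\le1/2$, then for some constant $k$,
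\[
\sup_{P\in\mathcal M^N}P\big(|\psi_N-\bar\Psi(\theta_0)|>N^{-\rho}(\log N)^k\big)\to0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $\lessapprox$ denotes an inequality up to a power of $\Lambda$. All probability bounds are uniform over $\mathcal M^N$.

\emph{Tuning for (a).} For $\beta\ge0$ put
\[
\beta_1=\max\{(1-2\alpha_1/d)_+,\ \beta+(d_0-2\alpha_1)_+/d\}.
\]
We claim that $\beta+\beta_1<1$ when $\beta=\beta_0:=(1-2\alpha_2/d)_+$. This is clear if $\beta_0=0$. Otherwise $\alpha_1\le\alpha_2<d/2$, and $\beta+\beta_1$ is the largest of
\[
2-\frac{2(\alpha_1+\alpha_2)}d,\qquad 2-\frac{4\alpha_2}d,\qquad 2-\frac{2(\alpha_1+\alpha_2)}d+\frac{d_0-2\alpha_2}d.
\]
Each is less than one by (\ref{threshold}). By continuity we can fix $\beta>\beta_0$ with $\beta+\beta_1<1$. Set $\eta_1=(1-\beta-\beta_1)/4$ and $\eta_2=\eta_1/(4d+6\alpha_2)$. Take
\[
h\asymp N^{-1/d},\qquad h_*\asymp N^{-\eta_2},\qquad \gamma=N^{-\eta_1},\qquad \gamma'=N^{-\beta},
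\]
rounding $h$ and $h_*$ up to powers of two.

\emph{Proof of (a).} Let $x=\Lambda^2h_*^{-d}$. Then F3 holds by (\ref{kG}). The collection $(b_z,P_{z,i})$ takes at most $\exp\{O(\Lambda h_*^{-d})\}$ values. Each value that can occur on the event of Lemma \ref{lemapprox} determines a nonrandom pair $(\Phi,f)$ satisfying F1 and F2. By a union bound, with probability tending to one the conclusions of Lemma \ref{lembalance} hold for all these pairs, and hence for the realized one.

Let $\eta_3=\min\{\beta-\beta_0,\ \eta_2(2\alpha_2-d_0)\}$, which is positive by (\ref{threshold}). From (\ref{kG})--(\ref{R2}),
\[
R_1^2\lessapprox N^{\beta_1+\eta_1},\qquad (R_2+1)^2\lessapprox N^{\beta+\eta_1-\eta_3},\qquad \Delta^2\lessapprox N^{1-\beta-\eta_1}.
\]
Lemma \ref{lembalance} therefore gives
\begin{equation}\label{final}
\begin{gathered}
\Big|\sum_tr_tf(C_t)\Big|\lessapprox N^{1/2-\eta_1}+N^{1/2-\eta_3/2},\\
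\sum_te_t^2\lessapprox N^{1-\eta_1+d\eta_2},\qquad \Big|\sum_te_t\varepsilon_2(t)\Big|\lessapprox N^{1/2-\eta_1/4}.
\end{gathered}
\end{equation}
The functions $f$ and $\theta_2-b$ differ at $n_e\lesssim N^{(d+3\alpha_2)\eta_2}$ times, by $O(\Lambda)$ at each. As $|r_t|\lesssim1+|e_t|$, replacing $f$ by $\theta_2-b$ changes the first sum in (\ref{final}) by at most a constant times
\[
\Lambda\Big\{n_e+\Big(n_e\sum_te_t^2\Big)^{1/2}\Big\}\lessapprox N^{1/2-\eta_1/4}.
\]
By (\ref{expansion}), the expansion holds for any $\eta<\min(\eta_1/4,\eta_3/2)$. The $D_t^*$ are bounded and have mean zero given $(\F_{t-1},C_t)$. Under A4, the martingale central limit theorem \cite[Corollary 3.1]{hh} gives the normal limit.

\emph{Proof of (b).} Here $\alpha_2\le d/2$, since otherwise (\ref{threshold}) would hold. Let $h$ be $N^{-1/\max(d,d_0+2\alpha_1)}$, rounded up to a power of two. Take
\[
\gamma=\Lambda^{-5},\qquad \gamma'=h^{-\max(d_0,2\alpha_2)}/N\le1,\qquad x=\Lambda^2,\qquad f=\theta_2.
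\]
Conditions F1--F3 hold. Since $h^{-d}\le N$, (\ref{R1}) gives $(R_i+1)^2\lessapprox Nh^{2\alpha_i}$ for $i=1,2$. Also $\Delta\lessapprox h^{-\max(d_0/2,\alpha_2)}\le\sqrt N$. By Lemma \ref{lembalance} and (\ref{M1}), with probability tending to one the right side of (\ref{expansion}) is, in absolute value,
\[
\lessapprox\sqrt N+Nh^{\alpha_1+\alpha_2}+\sqrt N\,h^{\alpha_2-d_0/2}.
\]
The third term is at most the second, because $h^{-(d_0+2\alpha_1)}\le N$. The second is of order $N^{1-\rho}\ge\sqrt N$.
\end{proof}

\section{Context-specific causal effects of a single time point intervention}\label{sec4}

\subsection{Statistical formulation}\label{sec41}

\noindent{\bf Data and target parameter:}
Let $A(t)\in\{0,1\}$ and $Y(t)\in[0,1]$. Given the past and $C_o(t)=c$, let $\bar g(c)$ be the probability of treatment and $\bar Q(c)$ the mean outcome under treatment. Take $(S,Z_1,Z_2)=(A,1,AY)$. Then $s=\bar g$, $\theta_1=1/\bar g$ and $\theta_2=\bar Q$, so that
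\[
\bar\Psi(\theta_0)=\frac1N\sum_t\bar Q(C_t),\qquad D_t^*=\frac{A(t)}{\bar g(C_t)}\{Y(t)-\bar Q(C_t)\}.
\]
These are the parameter and the influence curve of Section 4 of \cite{vdlm}. When $\bar g$ is bounded away from zero, $\bar g$ and $1/\bar g$ have the same H\"older index. In this section $\alpha_1$ and $\alpha_2$ may be in either order. The balancing step is applied to the rougher function and the initial estimator to the smoother one.

\head{Noise dimension}
Let $\F_t$ be the history just before $W(t)$ is drawn. Suppose that $C_o(t+1)$ is computed from $C_o(t)$ and $O(t)$. In the model of \cite{vdlm}, $(C_o(t),A(t),Y(t))$ is then a Markov chain, in general not time-homogeneous. Assume that its transition laws are H\"older continuous in the current state for the Wasserstein distance, uniformly in $t$ and with any positive exponent. By coupling and Jensen's inequality, so are the $\ell$-step laws. Then $\Pi_t$ can be taken to be a H\"older image of a bounded subset of $\mathbb R^{d+2}$, and A3(b) holds.

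Suppose further that $W(t)\in[0,1]^{d_w}$ has a uniformly bounded conditional density, and that $W(t-1),\ldots,W(t-\ell)$ are among the coordinates of $C_o(t)$. Their joint density given $\F_{t-\ell}$ is bounded, so A3(a) holds with $\nu=\ell d_w$. The other coordinates may be deterministic summaries of the whole past, such as running averages of outcomes. If these make up at most half of the context, then (\ref{threshold}) reduces to $\alpha_1+\alpha_2>d/2$.

\subsection{Analysis of the estimator}

Let $v_1(t)$ and $v_2(t)$ be the estimates of $1/\bar g(C_t)$ and $\bar Q(C_t)$ that enter $\psi_N$, truncated to $[1,\Lambda]$ and $[0,1]$ respectively. Define
\[
\sigma_N^2=\frac1N\sum_tA(t)v_1(t)^2\{Y(t)-v_2(t)\}^2.
\]

\begin{theorem}[Inference for the effect of a single intervention]\label{thwald}
Assume A1--A4 and (\ref{threshold}), with $\sigma_0>0$. Then
\[
\sqrt N\{\psi_N-\bar\Psi(\theta_0)\}/\sigma_N\Rightarrow N(0,1).
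\]
\end{theorem}

\begin{proof}
By (\ref{final}) and Lemma \ref{lemapprox}, for $i=1,2$ the average $N^{-1}\sum_t|v_i(t)-\theta_i(C_t)|$ is at most a negative power of $N$, with probability tending to one. The summand of $\sigma_N^2$ is Lipschitz in $(v_1,v_2)$ with constant $O(\Lambda^2)$. Hence $\sigma_N^2-N^{-1}\sum_t(D_t^*)^2\to0$ in probability. The last average converges to $\sigma_0^2$ by A4 and the weak law for bounded martingale differences. Theorem \ref{thmain}(a) completes the proof.
\end{proof}

If the same conditions hold for the control arm, subtracting the two expansions gives the efficient expansion for the average treatment effect.

\subsection{A matching lower bound}

\begin{theorem}[Minimax lower bound]\label{thlower}
Let $\rho<1/2$, and let $K$ be large enough in terms of $(d,\ell,\alpha_1,\alpha_2)$. For the treatment-specific mean with binary outcomes, there is $c_0>0$ such that
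\[
\liminf_{N\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal M^N}P\big(|\hat\psi-\bar\Psi(\theta_0)|\ge c_0N^{-\rho}\Lambda^{-2}\big)\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{proof}
In both constructions below, $W(t)=C_o(t+1)$, and $Y(t)$ is a fair coin when $A(t)=0$. We use cubes of side $h$, and call the concentric cube of side $h/2$ the \emph{core}. We specify $\bar g-1/2$ and $\bar Q-1/2$ on each core by a formula, and multiply that formula by a rescaled smooth bump that equals one on the core and is supported inside the cube. Let $\delta=c_1h^{\alpha_1}$ and $\epsilon=c_1h^{\alpha_2}$, with $c_1$ a small constant. The resulting functions satisfy A1 and A2.

For $\xi=\pm1$, let $f_\xi$ be the probability mass function of $(A,Y)$ when $\bar g=1/2+\delta\xi$ and $\bar Q=1/2+\epsilon\xi$. For $u\in[-1,1]$, let $f_u=\frac{1+u}2f_1+\frac{1-u}2f_{-1}$. A direct calculation shows that $f_u$ has treatment probability and treated mean
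\begin{equation}\label{mixture}
g_u=\frac12+\delta u,\qquad Q_u=\frac12+\epsilon u+\frac{2\epsilon\delta(1-u^2)}{1+2\delta u}.
\end{equation}
Write $\alpha=\min(\alpha_1,\alpha_2)$.

\medskip\noindent{\bf Case 1: $d_0+2\alpha>d$.}
Here $\rho<1/2$ means $\max(\alpha_1,\alpha_2)<d_0/2$, so $d_0\ge1$. Divide $[0,1]^{d_0}$ into $k=h^{-d_0}$ cubes, with $h\asymp N^{-1/(d_0+2\alpha)}$. Divide time into at most $k$ consecutive runs of length at most $L=\lceil N/k\rceil\asymp h^{-2\alpha}$, and give each run its own cube. At the start of each run set $u_t=0$, and within the run update
\[
u_{t+1}=u_t+(1-u_t^2)\,\frac{f_1-f_{-1}}{2f_{u_t}}(A(t),Y(t)).
\]
The first $d_0$ coordinates of $C_o(t)$ are the center of the current cube, shifted by $hu_t/4$ along the first axis. The other $\nu$ coordinates are fresh uniform variables, on which the nuisance functions do not depend. Let $\F_t$ be generated by $(C_o,A,Y)$ up to time $t$. Given $\F_{t-\ell}$, the law of $C_o(t)$ is the product of a law with at most $4^\ell$ atoms and a uniform law. So A3 holds.

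Under $P_0$, the nuisance functions on each core are given by (\ref{mixture}), with $u$ read off from the first coordinate. Under the alternative, each cube receives an independent uniform sign $\xi$, and $(\bar g,\bar Q)=(1/2+\delta\xi,1/2+\epsilon\xi)$ on its core. In this mixture, Bayes' rule shows that $u_t$ is the conditional mean of the current sign given the past. The conditional law of $(A(t),Y(t))$ is therefore $f_{u_t}$, as it is under $P_0$. Thus the data have exactly the same law in the two cases.

The targets differ. Let $T=N^{-1}\sum_tQ_{u_t}$, which is a statistic. Under $P_0$ we have $\bar\Psi=T$. Under the mixture, $u_t$ is a martingale within each run, with increments $O(\delta+\epsilon)$. Hence $Eu_t^2\lesssim L(\delta+\epsilon)^2$, so $Eu_t^2\le1/2$ if $c_1$ is small. By (\ref{mixture}),
\[
E(T-\bar\Psi)=\frac1N\sum_tE\,\frac{2\epsilon\delta(1-u_t^2)}{1+2\delta u_t}\ge\frac{\epsilon\delta}2.
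\]
The runs are independent, and each contributes $O(L\epsilon/N)$ to $T-\bar\Psi$. The standard deviation of $T-\bar\Psi$ is therefore $O(\epsilon k^{-1/2})$, which is $o(\epsilon\delta)$ because $\alpha_1<d_0/2$. Since $\hat\psi-T$ has the same law in both cases, in one of them the error exceeds $\epsilon\delta/5\asymp N^{-\rho}$ with probability at least $1/2-o(1)$.

\medskip\noindent{\bf Case 2: $d_0+2\alpha\le d$.}
Here $\alpha_1+\alpha_2<d/2$, and independent contexts suffice. Divide one half of $[0,1]^d$ into $k\asymp N$ cubes of side $h\asymp N^{-1/d}$. Each cube $i$ has a weight $\lambda_i\in[0,1]$ and a type. At each time, draw a uniform label $i$. With probability $\lambda_i$ the context is uniform on the core of cube $i$. Otherwise it is uniform on the other half of $[0,1]^d$, where $\bar g=\bar Q=1/2$. The context density is bounded, so A3 holds for every $\nu$.

On a core of type 0, $(A,Y)$ has law $f_0$. On a core of type 1 it has law $f_{\xi_i}$, for an independent uniform sign $\xi_i$. A single observation from a core thus has the same law under both types.

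Markov's polynomial inequality states that $|P'(0)|\le2\Lambda^2\max_{[0,1]}|P|$ for polynomials of degree at most $\Lambda$. So the function $\lambda$ has uniform distance at least $1/(2\Lambda^2)$ from the span of $\lambda^2,\ldots,\lambda^\Lambda$. By duality, there is a signed measure $\mu$ on $[0,1]$ of total variation one with
\[
\int\lambda^j\,d\mu=0\quad(2\le j\le\Lambda),\qquad \int\lambda\,d\mu\ge\frac1{2\Lambda^2}.
\]
Draw the $\lambda_i$ independently from $|\mu|$. The first prior gives cube $i$ type 0 when $(d\mu/d|\mu|)(\lambda_i)=1$, and type 1 otherwise. The second prior reverses the types.

Condition on the labels. As $k\asymp N$, the probability that some label occurs more than $\Lambda$ times is at most $k(N/k)^\Lambda/\Lambda!\to0$. Consider a label that occurs $n\le\Lambda$ times, and a specified set of $j$ of these times at which the context is in the core. The difference between the two priors in the law of the corresponding observations is $\int\lambda^j(1-\lambda)^{n-j}d\mu$ times the difference between the laws of $j$ observations under the two types. The first factor vanishes for $j\ge2$, and the second for $j\le1$. Hence the two laws of the data are at total variation distance $o(1)$.

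Given the labels, the mean of $\bar\Psi$ is $1/2+2\epsilon\delta\,E[\lambda_1 1\{\text{cube 1 has type 0}\}]$. This does not depend on the labels, and it differs between the priors by $2\epsilon\delta\int\lambda\,d\mu\ge\epsilon\delta/\Lambda^2$. The cubes are independent given the labels, and the label counts have bounded second moments, so $\bar\Psi$ has variance $O(\epsilon^2/N)$. This is $o(\epsilon^2\delta^2/\Lambda^4)$ because $\alpha_1<d/2$. Under one of the priors, the error therefore exceeds $\epsilon\delta/(3\Lambda^2)\asymp N^{-\rho}\Lambda^{-2}$ with probability at least $1/2-o(1)$.
\end{proof}

\section{Discussion}\label{sec5}

For single time point interventions, conditions C1--C3 of \cite{vdlm} can be replaced by (\ref{threshold}), which concerns only the data generating process. Theorems \ref{thmain} and \ref{thlower} show that neither of its two thresholds can be lowered. The first is the one familiar from independent data and involves all $d$ coordinates. The second is the price of feedback and involves only the $d-\nu$ coordinates that the past can control. Neither stationarity nor mixing plays a role in the proofs.

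Several questions remain. On the boundary $\rho=1/2$ we obtain the root-$N$ rate up to logarithms, but we do not decide whether efficiency is possible. Below the boundary, the upper and lower bounds differ by a logarithmic factor. The tuning requires lower bounds on $\alpha_1$, $\alpha_2$ and $\nu$, and it was chosen for the proof; we have not studied finite sample performance. The normal limit still needs the variance condition A4, although the linear expansion does not. Finally, Theorem 1 of \cite{vdlm} is stated for every pathwise differentiable parameter, with control of the remainder as an assumption. We prove that control for the bilinear class only. Multiple time point interventions would require a recursion of balancing steps, which we have not analyzed.

\end{document}
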